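\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\pU}{\hat p^{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Limits for Predictive Kullback--Leibler Regret\\ in Location Models with Power-Law Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine by how much the uniform-prior predictive density can be improved under logarithmic score when the noise has heavy tails. The model is a $d$-dimensional location family whose density is comparable to $(1+|x|)^{-d-\alpha}$ and asymptotically homogeneous, and $m$ future observations are predicted from $n$. For every $\alpha>0$ and all fixed $n,m$, we find the scaling limit of the integrated regret and of the set of attainable risk improvements on a convex body dilated by $L\to\infty$. This gives the minimax risk to second order and the limit of the least favorable priors. There are four regimes. For Cauchy noise on $[-L,L]$ the minimax gain is asymptotic to $(2/\pi)L^{-1}\log L$, $c_2L^{-1}$, $\sqrt3\,\pi L^{-2}\log L$ and $c_{n,m}L^{-2}$ for $n=1$, $n=2$, $n=3$ and $n\ge4$. With one observation and $\alpha<2$, the rescaled least favorable priors collapse to a point. With $n\ge2$ and $(n-1)\alpha<2$, the limit is an $n$-point entropy energy. We also find the largest Stein effect that can be sustained far from the origin, assuming isotropic tails and $\beta=\max(1,n-1)\alpha<\min(2,d)$. It is $C_*|\theta|^{-\beta}$ with an explicit $C_*$, and an explicit minimax formal Bayes rule attains it.
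\end{abstract}

\noindent\textbf{Keywords:} Predictive density estimation, Kullback--Leibler regret, Stable distributions, Second-order minimaxity, Least favorable priors, Stein effect.

\section{Introduction}

In a location model, the formal Bayes predictive density $\pU$ under the Lebesgue prior is the standard benchmark for Kullback--Leibler (KL) risk. There are two classical ways to improve on it. One uses a known bound on the parameter, and the other uses shrinkage. For Gaussian noise the size of both effects is governed by the Laplacian. A bound $\theta\in L\Omega$ is worth $L^{-2}$ times a Dirichlet eigenvalue of $\Omega$, and the harmonic prior gains a multiple of $(d-2)^2|\theta|^{-2}$ far from the origin. This paper asks what replaces these two formulas when the noise has power-law tails.

\citet{TM26} propose a principle that would answer the question. They assert that, for one observation with infinitely divisible noise, the integrated regret of $\pU$ is the Dirichlet energy of the square root of the marginal density, computed for the symmetrized L\'evy process. For $\alpha$-stable noise this would make a bound on the parameter worth $L^{-\alpha}$ times an eigenvalue of the fractional Laplacian. Their equality does not hold as stated, and for stable noise its two sides are not even of the same order (Section~\ref{sec:compare}). Their idea that an energy governs the regret is nevertheless correct in the scaling limit. We identify that energy for every tail index $\alpha$ and every sample size $n$, under the tail condition \eqref{eq:T} below.

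The answer comes from the shape of the flat posterior when outliers occur. A single observation that is an outlier carries the whole posterior with it. A forecaster who knows that this location is impossible then gains about $\alpha\log L$, on an event of probability of order $L^{-\alpha}$. With $n\ge2$ observations and sufficiently heavy tails, the important event is that all the observations are far from each other. The posterior then splits into $n$ clusters, and prior information serves to choose among them. This event has probability of order $L^{-(n-1)\alpha}$. The Laplacian returns once that probability is of order $L^{-2}$ or smaller.

Theorem~\ref{thm:energy} turns this description into a limit for the integrated regret. Theorem~\ref{thm:riskset} deduces which risk improvements are asymptotically attainable on a large convex body, and Corollary~\ref{cor:minimax} gives the minimax risk and the least favorable priors. Theorem~\ref{thm:stein} concerns the unrestricted problem with isotropic tails and $\max(1,n-1)\alpha<\min(2,d)$. It gives the sharp counterpart of the constant $(d-2)^2$, both as an upper bound for all predictive densities and as the gain of an explicit rule that dominates $\pU$.

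\textit{Related work.} The link between second-order minimax risk and a Dirichlet eigenvalue is due to \citet{Levit80} and \citet{Bickel81}, for a bounded normal mean. Our regime (d) is the expected predictive analogue of their result and is included to complete the classification. The new behavior is in regimes (a)--(c). Minimaxity of $\pU$ is studied by \citet{LB04}, and prediction under parameter constraints by \citet{KMST13}. \citet{Aslan06} treats minimax prediction as the sample size grows, whereas here it is fixed. Gaussian shrinkage and admissibility are developed in \citet{Brown71}, \citet{Komaki01}, \citet{GLX06} and \citet{BGX08}, and admissibility in Gamma models in \citet{Komaki26} and \citet{LK26}. Comparison of risks at large $|\theta|$ appears in \citet{Berger76}. The construction of a dominating predictive density for stable noise was left open in \citet{TM23}. The variable $T$ below is the step of the Markov chain of \citet{Eaton92}. Posterior behavior under conflicting heavy-tailed information goes back to \citet{Dawid73} and \citet{OHagan79}. The upper bound in Theorem~\ref{thm:stein} adapts the usual proof of sharpness in Hardy inequalities \citep{Herbst77,FS08}.

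\section{Main Results}

Section~\ref{sec:setup} expresses the Bayes risk difference through the flat posterior. Section~\ref{sec:limit} states its scaling limit and the consequences for bounded parameters. Section~\ref{sec:examples} gives examples, Section~\ref{sec:compare} compares the limit with the Dirichlet form, and Section~\ref{sec:stein} treats shrinkage. The proofs are in the Appendix.

\subsection{Bayes risk difference and the flat posterior\label{sec:setup}}

Let $X_i=\theta+\varepsilon_i$ for $1\le i\le N=n+m$, where $n,m\ge1$ are fixed and the $\varepsilon_i$ are independent with a known density $f$ on $\R^d$. We assume throughout that, for some $\alpha>0$,
\begin{equation}\tag{T}\label{eq:T}
f(x)\asymp(1+|x|)^{-d-\alpha}\quad\text{on }\R^d,\qquad f(x)/\nu(x)\to1\quad\text{as }|x|\to\infty,
\end{equation}
where $\nu$ is positive and continuous on $\R^d\setminus\{0\}$ and homogeneous of degree $-d-\alpha$. Here $\asymp$ means that the ratio lies between two positive constants. Smoothness, symmetry and infinite divisibility are not required.

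We observe $X=(X_1,\dots,X_n)$ and predict $Y=(X_{n+1},\dots,X_N)$ by a density $q(y|x)$. Its risk is $R(\theta,q)=\E_\theta\log\{p(Y|\theta)/q(Y|X)\}$. The benchmark $\pU$ has a constant risk $R_0$, which is finite under \eqref{eq:T}. The \emph{gain} of $q$, and the Bayes risk difference for a finite measure $\pi$, are
\[
G(\theta,q)=R_0-R(\theta,q),\qquad
D(\pi)=\sup_q\int G(\theta,q)\,\pi(d\theta)=\int G(\theta,\hat p^\pi)\,\pi(d\theta),
\]
where $\hat p^\pi$ is the Bayes predictive density. The functional $D$ is convex, positively homogeneous and translation invariant.

For a sample $x=(x_1,\dots,x_k)$, the likelihood and the flat posterior are
\[
F_x(t)=\prod_{i=1}^kf(x_i-t),\qquad \Pi_x(t)=F_x(t)\Big/\int F_x .
\]
Given $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$, let $T$ have density $\Pi_\varepsilon$, and write $\Pi_k[\,\cdot\,]$ for expectation over $T$ given $\varepsilon$. Put
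\[
\Psi(t)=t-1-\log t,\qquad \Phi(a,b)=a\log(a/b)-a+b=a\Psi(b/a),\qquad \Phi(0,b)=b .
\]

\begin{lemma}\label{lem:chain}
For an integrable prior density $\pi$, let $S_k(\pi)=\int\E\,\Phi\bigl(\pi(\theta),\Pi_k[\pi(\theta+T)]\bigr)\,d\theta$. Then $S_n(\pi)=D(\pi)+S_N(\pi)$.
\end{lemma}

\begin{proof}
The linear terms of $\Phi$ cancel on integration. So $S_k(\pi)$ is the KL divergence of the posterior under $\pi$ from the flat posterior, integrated over the marginal of $k$ observations. Apply the chain rule in both orders to the two conditional laws of $(\theta,Y)$ given $X$.
\end{proof}

\subsection{The energy limit of the Bayes risk difference\label{sec:limit}}

The regimes are determined by the exponents
\[
\beta_k=\max(1,k-1)\,\alpha,\qquad \beta=\beta_n .
\]
For $k\ge2$ and distinct points $z=(z_1,\dots,z_k)$ of $\R^d$, define
\[
W_i(z)=\prod_{j\ne i}\nu(z_j-z_i),\qquad w_i=\frac{W_i}{W_1+\dots+W_k},\qquad \bar g(z)=\sum_{i=1}^kw_i(z)g(z_i).
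\]
The weight $w_i$ is the limiting posterior probability that observation $i$ is the one close to $\theta$. The \emph{$k$-point entropy energy} of $g\ge0$ is
\begin{equation}\label{eq:J}
\cJ_k(g)=\int_{(\R^d)^k}\sum_{i=1}^kW_i(z)\,g(z_i)\log\frac{g(z_i)}{\bar g(z)}\,dz .
\end{equation}
Its integrand equals $\sum_iW_i\Phi(g(z_i),\bar g)\ge0$. When $\beta_k\le2$, define the kernels
\[
a_1(y)=\nu(y)+\nu(-y),\qquad
a_k(y)=k(k-1)\int(W_1w_2)(0,y,z_3,\dots,z_k)\,dz_3\cdots dz_k\quad(k\ge2).
\]
They are homogeneous and satisfy $a_k(y)\asymp|y|^{-d-\beta_k}$ (Appendix~\ref{app:post}).

If $\beta_k=2$, put $\Sigma_k=\frac12\int_{\Sph}yy^\top a_k(y)\,dy$, using surface measure (counting measure when $d=1$). If $\beta_k>2$, let $\Sigma_k$ be the covariance matrix of the Pitman estimator from $k$ observations. When $\beta\ge2$, set $\Sigma=\Sigma_n-\Sigma_N$ if $\beta>2$ or $n=m=1$, and $\Sigma=\Sigma_n$ otherwise. We show below that $\Sigma$ is finite and positive definite.

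Let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior. Put
\[
\kappa(x)=\int_{\Omega^c}\nu(y-x)\,dy .
\]
The rate $r_L$ and the energy $\cH_\Omega$ are defined as follows.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{cl|c|l}
&\text{Regime}&r_L&\cH_\Omega(g)\\ \hline
\text{(a)}&n=1,\ \alpha<2&L^{-\alpha}\log L&\alpha\int\kappa g\\
\text{(b)}&n\ge2,\ \beta<2&L^{-\beta}&\cJ_n(g)\\
\text{(c)}&\beta=2&L^{-2}\log L&2\int\nabla\sqrt g\cdot\Sigma\nabla\sqrt g+2\cdot\one_{\{n=1\}}\int\kappa g\\
\text{(d)}&\beta>2&L^{-2}&2\int\nabla\sqrt g\cdot\Sigma\nabla\sqrt g
\end{array}
\]
Let $\mathcal P(\Omega)$ be the set of $C^\infty$ probability densities on $\R^d$ that vanish outside $\Omega$. Write $g_L(\theta)=L^{-d}g(\theta/L)$, and $\mu_L$ for the corresponding dilation of a measure $\mu$.

\begin{theorem}\label{thm:energy}
Assume \eqref{eq:T}, and let $\Omega$ be a convex body. If $g\in\mathcal P(\Omega)$ is positive in the interior of $\Omega$, then
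\[
\lim_{L\to\infty}D(g_L)/r_L=\cH_\Omega(g)<\infty .
\]
For every $g\in\mathcal P(\Omega)$, $\liminf D(g_L)/r_L\ge\cH_\Omega(g)$. Moreover, $D(g_L)\le Cr_L$ for $L\ge2$, where $C$ depends on $g$ only through an upper bound for its $C^2$ norm.
\end{theorem}

This energy determines the whole decision problem on $L\Omega$ to order $r_L$.

\begin{theorem}\label{thm:riskset}
Assume \eqref{eq:T}, let $\Omega$ be a convex body, and let $V:\Omega\to\R$ be continuous. Then
\[
\lim_{L\to\infty}\ \sup_q\ \inf_{x\in\Omega}\Bigl\{\frac{G(Lx,q)}{r_L}-V(x)\Bigr\}
=\inf_{g\in\mathcal P(\Omega)}\Bigl\{\cH_\Omega(g)-\int Vg\Bigr\}.
\]
Hence there are predictive densities $q_L$ with $G(\theta,q_L)\ge r_L\{V(\theta/L)-o(1)\}$ uniformly on $L\Omega$ if and only if $\int Vg\le\cH_\Omega(g)$ for all $g\in\mathcal P(\Omega)$.
\end{theorem}

In regime (a) the condition reads $V\le\alpha\kappa$. So, to first order, a gain in one part of the parameter set costs nothing in any other part.

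\begin{corollary}\label{cor:minimax}
Assume \eqref{eq:T}, let $\Omega$ be a convex body, and let $\Lambda=\inf_{\mathcal P(\Omega)}\cH_\Omega$. Then $0<\Lambda<\infty$ and
\[
\inf_q\sup_{\theta\in L\Omega}R(\theta,q)=R_0-(\Lambda+o(1))\,r_L .
\]
Least favorable priors on $L\Omega$ exist. Rescaled to $\Omega$, they converge weakly to the following limit.
\begin{itemize}
\item In regime (a), the limit is the point mass at the unique minimizer $x_*$ of $\kappa$, and $\Lambda=\alpha\kappa(x_*)$.
\item In regime (b), it is the unique minimizer of $\cJ_n$ among all probability densities vanishing outside $\Omega$, and $\Lambda$ is the minimum value.
\item In regimes (c) and (d), its density is the squared normalized Dirichlet ground state on $\Omega$ of $-2\nabla\cdot\Sigma\nabla$, and $\Lambda$ is the corresponding eigenvalue. When $n=1$ and $\alpha=2$, the operator is $-2\nabla\cdot\Sigma\nabla+2\kappa$.
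\end{itemize}
\end{corollary}

In regimes (a) and (b), neither the rate nor the constant depends on the prediction horizon $m$.

\subsection{Application to stable and Student distributions\label{sec:examples}}

Condition \eqref{eq:T} holds for the multivariate Student law with $\alpha$ degrees of freedom. For $\alpha<2$ it holds for isotropic $\alpha$-stable laws \citep{BG60}, and for univariate stable laws whose L\'evy measure charges both half-lines \citep[Section 14]{Sato99}. In the stable cases $\nu$ is the L\'evy density. The Cauchy law passes through all four regimes.

\begin{corollary}\label{cor:cauchy}
For standard Cauchy noise on $\R$ and any $m\ge1$,
\[
R_0-\inf_q\sup_{|\theta|\le L}R(\theta,q)\sim
\begin{cases}
(2/\pi)\,L^{-1}\log L,&n=1,\\
c_2\,L^{-1},&n=2,\\
\sqrt3\,\pi\,L^{-2}\log L,&n=3,\\
(\pi^2/2)(\Sigma_n-\Sigma_{n+m})\,L^{-2},&n\ge4,
\end{cases}
\]
where $c_2$ is the minimum of $\cJ_2$ over probability densities on $[-1,1]$.
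\end{corollary}

The next example shows that skewness affects the leading term, so that the symmetrized L\'evy measure does not determine it.

\begin{corollary}\label{cor:skew}
Let $n=d=1$ and $\Omega=[-1,1]$. Let the noise be stable with index $\alpha<2$ and L\'evy density $c_\pm|x|^{-1-\alpha}$ for $\pm x>0$, where $c_\pm>0$. With $p_\pm=c_\pm^{1/(1+\alpha)}$,
\[
\Lambda=2^{-\alpha}(p_++p_-)^{1+\alpha},\qquad x_*=\frac{p_--p_+}{p_-+p_+}.
\]
\end{corollary}

\subsection{Comparison with the Dirichlet form\label{sec:compare}}

Theorem 1 of \citet{TM26} asserts, for $n=m=1$, that $D(\pi)=\mathcal E(\sqrt{M^\pi},\sqrt{M^\pi})$. Here $M^\pi=\pi*f$, and $\mathcal E$ is the Dirichlet form of the symmetrized L\'evy process. For standard Gaussian noise and the prior $\mathcal N(0,vI)$, put $t=1/(2+2v)$. The left side is then $-\frac d2\log(1-t)$ and the right side is $\frac d2t$. They agree only to first order as the prior spreads out.

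For stable noise even this agreement fails. Convexity and translation invariance give
\[
\mathcal E(\sqrt{M^{g_L}},\sqrt{M^{g_L}})\le\mathcal E(\sqrt{g_L},\sqrt{g_L})=O(L^{-\alpha}),
\]
whereas $D(g_L)\asymp L^{-\alpha}\log L$ by Theorem~\ref{thm:energy}. The Dirichlet form does give the right order for \emph{two} observations.

\begin{corollary}\label{cor:js}
Assume \eqref{eq:T} with $\nu$ even and $\alpha<2$, and let $n=2$. Let $\lambda$ be the principal Dirichlet eigenvalue on the convex body $\Omega$ of the form $\iint(u(x)-u(y))^2\nu(y-x)\,dx\,dy$. Then $\lambda\log2\le\Lambda<\lambda$.
\end{corollary}

\subsection{Harmonic priors and the size of the Stein effect\label{sec:stein}}

Now let $\theta$ range over $\R^d$, and suppose that $\nu(x)=c|x|^{-d-\alpha}$. For a positive function $h$ with $h(0)=1$, put
\[
Q_1(h)=\int\Psi(h(y))\,\nu(y)\,dy,\qquad
Q_k(h)=k\int\Psi(\bar h(z))\,W_1(z)\,dz_2\cdots dz_k\quad(k\ge2,\ z_1=0).
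\]
Let $Q=Q_1-Q_2$ if $n=m=1$, and $Q=Q_n$ otherwise. For any unit vector $e$, define
\[
C_*=Q\bigl(|e+\cdot\,|^{\beta-d}\bigr).
\]

\begin{theorem}\label{thm:stein}
Assume \eqref{eq:T} with $\nu(x)=c|x|^{-d-\alpha}$, and let $\beta<\min(2,d)$. Then $0<C_*<\infty$, and the following hold.
\begin{itemize}
\item Every predictive density $q$ satisfies $\liminf_{|\theta|\to\infty}|\theta|^\beta G(\theta,q)\le C_*$.
\item For every $L>0$, the prior $\rho_L(\theta)=(L^2+|\theta|^2)^{-(d-\beta)/2}$ satisfies
\[
\lim_{|\theta|\to\infty}|\theta|^\beta G(\theta,\hat p^{\rho_L})=C_* .
\]
If $L$ is large enough, then also $G(\theta,\hat p^{\rho_L})>0$ for every $\theta$, and $\hat p^{\rho_L}$ is minimax.
\end{itemize}
For $n=m=1$, $C_*=2\int\log\cosh\bigl(\frac{d-\alpha}2\log|e+y|\bigr)\nu(y)\,dy$. For $n=1$, $m\ge2$ and noise with characteristic function $\exp(-|\xi|^\alpha)$,
\begin{equation}\label{eq:closed}
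C_*=2^{\alpha-1}(d-\alpha)\,\frac{\Gamma(\alpha/2)\,\Gamma(d/2)}{\Gamma((d-\alpha)/2)} .
\end{equation}
\end{theorem}

For $d\ge3$, the right side of \eqref{eq:closed} tends to $(d-2)^2$ as $\alpha\to2$. For Cauchy noise it equals $1$ when $d=2$ and $\pi$ when $d=3$. For $n\le2$, the exponent $d-\alpha$ of $\rho_L$ is the endpoint of the $\mathcal A$-harmonic range proposed by \citet{TM26}. For larger samples it becomes $d-(n-1)\alpha$.

\newpage
\appendix
\centerline{\textbf{\Large Appendix}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{The flat posterior at large scales\label{app:post}}

Write $s=d+\alpha$ and $\omega=\Pi_\varepsilon(0)$. At scale $L$, write $\zeta=T/L$. Positive constants $c,C$ may change from line to line. Fix $\eta\in(0,1/4]$ such that $\eta s<\min(\alpha,d)$, and such that $\eta s<\alpha-2$ if $\alpha>2$. Then $f^{1-\eta}$ is integrable.

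We will use the representation
\begin{equation}\label{eq:copy}
T=\varepsilon_1-\varepsilon_1',
\end{equation}
where $\varepsilon_1'$ is a conditionally independent copy of $\varepsilon_1$ given the differences $\varepsilon_j-\varepsilon_1$, $j\le k$. In particular, $T$ is symmetric. For $k=1$ its density is $\int f(x)f(x-t)\,dx$. Splitting at $|x|=|x-t|$ and using dominated convergence shows that this density is at most $C(1+|t|)^{-s}$, and is asymptotic to $a_1(t)$ as $|t|\to\infty$.

\begin{lemma}\label{lem:post}
\textup{(i)} $\Pi_x(t)\asymp\Pi_x(t')$ for $|t-t'|\le1$. If $x_j$ is a sample point closest to $t$, then $\Pi_x(t)\le Cf(x_j-t)$. In particular, $\omega\le C$.

\textup{(ii)} Let $k\ge2$, let $z_1=0,z_2,\dots,z_k$ be distinct, and let $x=(v,Lz_2,\dots,Lz_k)$ with $v$ fixed. Suppose that, near each $z_i$, $\varphi_L$ converges uniformly to a continuous function $\varphi$, and that $\sup_L\int|\varphi_L(y)|(1+|y|)^{-s}dy<\infty$. Then, as $L\to\infty$,
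\[
\int\varphi_L(t/L)\,\Pi_x(t)\,dt\to\bar\varphi(z),\qquad \Pi_x(0)\to w_1(z)f(v).
\]
\end{lemma}

\begin{proof}
(i) The first claim follows from \eqref{eq:T}. It gives $\int F_x\ge cF_x(x_j)$. Since $|x_l-x_j|\le2|x_l-t|$, we have $F_x(x_j)\ge c\prod_{l\ne j}f(x_l-t)$, and the second claim follows.

(ii) Fix a small $\delta>0$. On $|t|\le\delta L$, the function $L^{(k-1)s}F_x(x_i+t)$ is at most $Cf(-t)$ and tends pointwise to $W_i(z)f(-t)$. Dominated convergence therefore handles the $k$ balls of radius $\delta L$ about the sample points. By (i), their complement contributes at most $C_\delta L^{-\alpha}\int|\varphi_L|(1+|y|)^{-s}dy$ to the posterior integral. The same bound for $\varphi_L=1$ shows that $L^{(k-1)s}\int F_x\to\sum_iW_i$. Both limits follow.
\end{proof}

The bounds $cF_\varepsilon(0)\le\int F_\varepsilon\le C$, together with $\E|\log f(\varepsilon_1)|<\infty$, also show that $R_0<\infty$.

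\begin{lemma}\label{lem:tail}
Let $A_k$ be the density of the measure $B\mapsto\E[\omega^{-\eta};T\in B]$. If $k\ge2$ and $\beta_k\le2$, then $A_k(t)\le C(1+|t|)^{-d-\beta_k}$. If $k\ge1$ and $\beta_k>2$, then $A_k(t)\le C(1+|t|)^{-d-\gamma}$ for some $\gamma>2$.
\end{lemma}

\begin{proof}
We have $A_k(t)=\int J(x,t)\,dx$ with $J=\Pi_x(0)^{-\eta}F_x(0)\Pi_x(t)$. Let $x_i$ be a sample point closest to $0$, and $x_j$ one closest to $t$. For any $\lambda\in[0,1-\eta]$, Lemma~\ref{lem:post} gives
\begin{align}
J&=F_x(0)^\lambda F_x(t)^{1-\lambda}\,\Pi_x(0)^{1-\lambda-\eta}\,\Pi_x(t)^\lambda\notag\\
&\le CF_x(0)^\lambda F_x(t)^{1-\lambda}f(x_i)^{1-\lambda-\eta}f(x_j-t)^\lambda.\label{eq:interp}
\end{align}
Taking $\lambda=0$ shows that $A_k$ is bounded. For $k=1$ it gives $A_1(t)\le C(1+|t|)^{-s(1-\eta)}$, which suffices by the choice of $\eta$. Let $k\ge2$ and $r=|t|\ge1$. We sum over the finitely many values of $(i,j)$.

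\emph{The remainder region.} If no sample point is within $r/3$ of $t$, take $\lambda=0$. Integration over $x_i$ gives at most $Cr^{-s}$, and each other variable gives at most $Cr^{-\alpha}$. If no sample point is within $r/3$ of $0$, take $\lambda=1-\eta$. Integration over $x_j$ gives at most $Cr^{-s(1-\eta)}$, and each other variable gives at most
\[
C\int_{|x|>r/3}|x|^{-s(1-\eta)}|x-t|^{-s\eta}\,dx\le Cr^{-\alpha}.
\]
Together these two regions contribute at most
\begin{equation}\label{eq:rem}
Cr^{-d-\beta_k-(\alpha-\eta s)} .
\end{equation}

\emph{The main region.} Here $|x_i|\le r/3$ and $|x_j-t|\le r/3$, so $i\ne j$. By \eqref{eq:interp},
\begin{equation}\label{eq:main}
J\le Cr^{-s}f(x_i)^{1-\eta}f(x_j-t)\prod_{l\ne i,j}f(x_l)^\lambda f(x_l-t)^{1-\lambda}.
\end{equation}
For $k=2$ the product is empty. If $\alpha<d$, take $\lambda=1/2$ and bound each factor of the product by a multiple of
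\[
H(x_l,t)=|x_l|^{-s/2}|x_l-t|^{-s/2}.
\]
If $k=3$ and $\alpha=d=1$, there is one factor. Choose $\lambda\in\{1/4,3/4\}$ pointwise so as to bound it by a multiple of
\[
H(x_l,t)=\min(|x_l|,|x_l-t|)^{-1/2}\max(|x_l|,|x_l-t|)^{-3/2}.
\]
In both cases $H$ is rotation invariant, homogeneous of degree $-s$ and integrable in $x_l$, with integral $Cr^{-\alpha}$. Thus in all the cases considered so far, \eqref{eq:main} integrates to at most $Cr^{-d-\beta_k}$. These include every case with $\beta_k\le2$.

In the remaining cases, $k\ge3$, $\alpha\ge d$ and $(k,\alpha,d)\ne(3,1,1)$. With $\lambda=1/2$, each factor integrates to at most $Cr^{-s/2}\log(2+r)$. Since $\alpha+(k-2)s/2>2$, the claim follows.
\end{proof}

Fix $k$ with $\beta_k\le2$. Call a family of functions $b_L\ge0$ \emph{tame} if, for some $C$, $\gamma>\beta_k$ and $p\in(1,2]$,
\[
b_L(y)\le C|y|^\gamma\quad(|y|\le\tfrac14),\qquad
b_L(y)\le C\log(2+|y|)\quad(|y|\ge2),\qquad
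\int_{|y|\le2}b_L^p\le C .
\]
For such a family, the integrals of $b_L$ and $b_L^p$ against $|y|^{-d-\beta_k}dy$ are bounded. Moreover, the part of the first integral where $|y|\notin[\delta,1/\delta]$ or $b_L>1/\delta$ tends to zero with $\delta$, uniformly in $L$.

\begin{lemma}\label{lem:limit}
Let $k\ge2$ and $\beta_k\le2$. Let $U_L$ be symmetric functions of $\varepsilon_1,\dots,\varepsilon_k$ with $|U_L|\le C\omega^{-\eta/2}\Pi_k[b_L(\zeta)]$ for a tame family $b_L$. Suppose that $U_L(v,Lz_2,\dots,Lz_k)\to U(z)$ for almost every $(v,z_2,\dots,z_k)$, where $z_1=0$. Then
\[
L^{\beta_k}\E\,U_L\to k\int U(z)W_1(z)\,dz_2\cdots dz_k,
\]
and the integral converges absolutely.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}, Jensen's inequality and $\omega\le C$,
\begin{equation}\label{eq:UI}
L^{\beta_k}\E\bigl(|U_L|+|U_L|^p\bigr)\le C\int(b_L+b_L^p)|y|^{-d-\beta_k}dy\le C .
\end{equation}
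Let $B_K$ be the event that one of the $|\varepsilon_i|$ is at most $K$ and all the others lie in $[L/K,KL]$. We claim that
\begin{equation}\label{eq:tight}
\lim_{K\to\infty}\limsup_{L\to\infty}L^{\beta_k}\E\bigl[\omega^{-\eta}b_L(\zeta);B_K^c\bigr]=0 .
\end{equation}
By tameness and Lemma~\ref{lem:tail}, it suffices to prove this with $b_L$ replaced by the indicator of $\delta\le|y|\le1/\delta$, for each fixed $\delta$. The remainder region is negligible by \eqref{eq:rem}. In the main region, for $K\ge2/\delta$, we have $|x_j|\in[L/K,KL]$. So $B_K^c$ forces either $|x_i|>K$, or $|x_l|/r\notin[1/(K\delta),K\delta]$ for some $l\ne i,j$. The integral of \eqref{eq:main} over this set is at most $\epsilon_Kr^{-d-\beta_k}$ with $\epsilon_K\to0$, because $f^{1-\eta}$ is integrable and $H$ is integrable and homogeneous. Integrating over $\delta L\le|t|\le L/\delta$ proves \eqref{eq:tight}.

For $L>K^2$, symmetry gives
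\[
L^{\beta_k}\E[U_L;B_K]=k\int_{|v|\le K}\int_{1/K\le|z_j|\le K}U_L\,f(v)\prod_{j\ge2}L^sf(Lz_j)\,dz\,dv .
\]
On this compact set the product converges uniformly to $W_1$, and $U_L$ is uniformly integrable by \eqref{eq:UI}. We may therefore pass to the limit in $L$. Fatou's lemma and \eqref{eq:UI} give $\int|U|W_1<\infty$. Now let $K\to\infty$ and use \eqref{eq:tight}.
\end{proof}

Let $\varphi$ be bounded, almost everywhere continuous and zero near the origin. Lemmas~\ref{lem:post} and~\ref{lem:limit}, applied to $U_L=\Pi_k[\varphi(\zeta)]$, give
\begin{equation}\label{eq:vague}
L^{\beta_k}\E\,\varphi(\zeta)\to\int\varphi\,a_k\qquad(\beta_k\le2).
\end{equation}
For $k=1$ this follows from the remarks after \eqref{eq:copy}. In particular, $a_k$ is finite almost everywhere. Replacing $\nu$ by $|\cdot|^{-s}$ changes $a_k$ by a bounded factor and makes it rotation invariant. Homogeneity then gives $a_k(y)\asymp|y|^{-d-\beta_k}$.

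\section{Proof of Theorem \ref{thm:energy}}

Let $g\in\mathcal P(\Omega)$ and $u=\sqrt g$. A nonnegative function satisfies $|\nabla g|^2\le2g\sup\|\nabla^2g\|$, so $u$ is Lipschitz with a constant $K$ controlled by the $C^2$ norm of $g$. Put $g^{[k]}(x)=\Pi_k[g(x+\zeta)]$ and $b_j(y)=\min(1,|y|^j)$. Then
\[
S_k(g_L)=\int\E\,\Phi\bigl(g(x),g^{[k]}(x)\bigr)\,dx .
\]
We use the elementary inequalities
\begin{equation}\label{eq:Phi}
(\sqrt a-\sqrt b)^2\le\Phi(a,b)\le C(\sqrt a-\sqrt b)^2\{1+\log_+(a/b)\}.
\end{equation}
The triangle inequality in $L^2(\Pi_\varepsilon)$ gives
\begin{equation}\label{eq:hell}
\Bigl(u(x)-\sqrt{g^{[k]}(x)}\Bigr)^2\le\Pi_k\bigl[(u(x)-u(x+\zeta))^2\bigr].
\end{equation}
The right side, and also its integral over $x$, is at most $C\Pi_k[b_2(\zeta)]$. Let $r_{k,L}$ be $L^{-\beta_k}$, $L^{-2}\log L$ or $L^{-2}$, according as $\beta_k<2$, $\beta_k=2$ or $\beta_k>2$.

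\subsection{A uniform bound}

Suppose $u(x)>0$ and put $\varrho=\min\{1,Lu(x)/(2K)\}$. If $|T|\le\varrho$, then $u(x+\zeta)\ge u(x)/2$. Hence, by Lemma~\ref{lem:post}(i),
\begin{equation}\label{eq:lower}
g^{[k]}(x)\ge c\,\omega\varrho^dg(x).
\end{equation}
Insert this in \eqref{eq:Phi}. The term $\log(1/\varrho)$ is needed only when $g^{[k]}(x)<g(x)$, and it then contributes at most $Cg(x)\log(1/\varrho)\le CL^{-2}$. Since $\Pi_\varepsilon$ is a uniformly bounded density, $\Pi_k[b_2(\zeta)]\ge cL^{-2}$. Where $g(x)=0$, $\Phi$ equals the left side of \eqref{eq:hell}. Therefore
\begin{equation}\label{eq:dom}
\sup_x\Phi(g,g^{[k]})+\int\Phi(g,g^{[k]})\,dx\le C\omega^{-\eta/2}\Pi_k[b_2(\zeta)].
\end{equation}
If $k\ge2$ or $\alpha>2$, Lemma~\ref{lem:tail} now gives
\begin{equation}\label{eq:apriori}
\sup_x\E\,\Phi(g,g^{[k]})+S_k(g_L)\le Cr_{k,L}.
\end{equation}

\subsection{Several observations with \texorpdfstring{$\beta_k<2$}{beta<2}}

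Let $k\ge2$ and $U_L=\int\Phi(g,g^{[k]})\,dx=\int_{\{g>0\}}g\log(g/g^{[k]})\,dx$. Consider samples $(v,Lz_2,\dots,Lz_k)$. By Lemma~\ref{lem:post}(ii), $g^{[k]}(x)\to\sum_iw_i(z)g(x+z_i)$ and $\omega$ has a positive limit. By \eqref{eq:dom}, the integrand $g\log(g/g^{[k]})$ stays bounded. So
\[
U_L\to\int\Phi\Bigl(g(x),\sum_iw_i(z)g(x+z_i)\Bigr)dx .
\]
Lemma~\ref{lem:limit} applies by \eqref{eq:dom}. The weights are translation invariant, and the $k$ terms $W_i\Phi(g(z_i),\bar g)$ have equal integrals. Thus
\begin{equation}\label{eq:Snonlocal}
L^{\beta_k}S_k(g_L)\to\cJ_k(g).
\end{equation}

\subsection{The local cases\label{app:local}}

Suppose that $\beta_k\ge2$, excluding $k=1$, $\alpha=2$. Lemma~\ref{lem:tail} gives $\E[\omega^{-\eta}b_3(\zeta)]=o(r_{k,L})$. Let $\tau(y)=y\one_{\{|y|\le1\}}$ and $Z=\Pi_k[\tau(\zeta)]$. We first show that
\begin{equation}\label{eq:cov}
\E\,ZZ^\top/r_{k,L}\to\Sigma_k .
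\end{equation}
Take $\zeta',\zeta''$ conditionally independent given $\varepsilon$ and distributed as $\zeta$. By \eqref{eq:copy}, $\zeta'-\zeta''$ has the law of $\zeta$. Also $\tau(\zeta'-\zeta'')=\tau(\zeta')-\tau(\zeta'')$ if $|\zeta'|,|\zeta''|\le1/2$. Comparing second moments gives
\[
\E\,ZZ^\top=\tfrac12\E\,\tau(\zeta)\tau(\zeta)^\top+O(\E\,b_3(\zeta))
=\tfrac12L^{-2}M(L)+o(r_{k,L}),
\]
where $M(L)=\E[TT^\top;|T|\le L]$. If $\beta_k>2$, then $M(L)\to\E\,TT^\top$, which is finite by Lemma~\ref{lem:tail}. By \eqref{eq:copy}, it is twice the covariance of the Pitman error $\Pi_k[T]$. If $\beta_k=2$, then \eqref{eq:vague} gives $M(2L)-M(L)\to2\Sigma_k\log2$, and summing over dyadic scales gives $M(L)/\log L\to2\Sigma_k$. This proves \eqref{eq:cov}.

Fix $x$ with $g(x)>0$. Then
\[
g^{[k]}(x)-g(x)=\nabla g(x)\cdot Z+O(\Pi_k[b_2(\zeta)]),\qquad |g^{[k]}(x)-g(x)|+|Z|\le C\Pi_k[b_1(\zeta)].
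\]
For fixed $a>0$ and bounded $b$, $|\Phi(a,b)-(a-b)^2/(2a)|\le C_a|a-b|^3\{1+\log_+(a/b)\}$. For large $L$, \eqref{eq:lower} holds with $\varrho=1$. With H\"older's inequality, these facts give
\[
\Bigl|\Phi(g,g^{[k]})-\frac{(\nabla g\cdot Z)^2}{2g}\Bigr|\le C_x\,\omega^{-\eta}\Pi_k[b_3(\zeta)].
\]
Hence $\E\,\Phi(g,g^{[k]})/r_{k,L}\to2\nabla u\cdot\Sigma_k\nabla u$ at $x$.

At almost every zero of $g$, $u$ is differentiable with $\nabla u=0$. At such a point $g(x+y)\le\epsilon b_2(y)+C_{\epsilon,x}b_3(y)$ for every $\epsilon>0$, so $\E\,\Phi=\E\,g(x+\zeta)=o(r_{k,L})$. Points at distance more than $1$ from $\Omega$ contribute at most $\Prob(|\zeta|>1)=o(r_{k,L})$ in total. Dominated convergence, with \eqref{eq:apriori}, yields
\begin{equation}\label{eq:Slocal}
S_k(g_L)/r_{k,L}\to2\int\nabla u\cdot\Sigma_k\nabla u .
\end{equation}

\subsection{One observation with \texorpdfstring{$\alpha\le2$}{alpha<=2}}

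Here $r_L=L^{-\alpha}\log L$. Write $\zeta=z-z'$ with $z=\varepsilon_1/L$ and $z'=\varepsilon_1'/L$. Then $g^{[1]}(x)=\tilde g(x+z)$, where $\tilde g(y)=\E\,g(y-z')$. By \eqref{eq:T}, $\tilde g(y)\ge cL^{-\alpha}(1+|y|)^{-s}$. So, for $x\in\Omega$,
\begin{equation}\label{eq:logb}
\log_+\{g(x)/\tilde g(x+z)\}\le\alpha\log L+C\log(2+|z|).
\end{equation}
With $c_0=\Prob(|\varepsilon_1|\le1)/4$, we have
\[
\Phi(a,b)\le C(\sqrt a-\sqrt b)^2+a\log(a/b)\one_{\{b<c_0a\}} .
\]
By \eqref{eq:hell}, the first term contributes $O(\E\,b_2(\zeta))=O(r_{1,L})$, both pointwise and after integration. Consider the second term. If $u(x)\ge4K/L$ and $|z|\le u(x)/(4K)$, then $\tilde g(x+z)\ge c_0g(x)$, as one sees by restricting to $|z'|\le1/L$. So for such $x$, \eqref{eq:logb} bounds its expectation by $Cg(x)u(x)^{-\alpha}r_L\le Cr_L$. If $u(x)<4K/L$, the bound is $CL^{-2}\log L\le Cr_L$. Therefore
\begin{equation}\label{eq:apriori1}
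\sup_x\E\,\Phi(g,g^{[1]})+S_1(g_L)\le Cr_L .
\end{equation}

Fix $x$ with $g(x)>0$ and put $\delta=u(x)/(4K)$. On $|z|>\delta$, the density of $z$ is $(1+o(1))L^{-\alpha}\nu(z)$, uniformly. The ratio $\Phi(g(x),\tilde g(x+z))/\log L$ is at most $C\log(2+|z|)$. It tends to $0$ if $g(x+z)>0$. It tends to $\alpha g(x)$ if $x+z\notin\Omega$, since then $\tilde g(x+z)\asymp L^{-\alpha}$. Thus
\[
\liminf_{L\to\infty}\E[\Phi;|z|>\delta]/r_L\ge\alpha g(x)\kappa(x),
\]
and the limit exists and equals the right side if $g$ is positive in the interior of $\Omega$.

If $\alpha<2$, the event $|z|\le\delta$ and the set $\{g=0\}$ contribute $O(L^{-\alpha})=o(r_L)$. If $\alpha=2$, then $\tilde g=g+O(1/L)$ uniformly. On $|z|\le\delta$, Taylor's formula gives
\[
\Phi=\frac{(\nabla g(x)\cdot z)^2}{2g(x)}+O\bigl(|z|^3+|z|/L+L^{-2}\bigr).
\]
The error has expectation $O(L^{-2})$ on this event, and $\E[zz^\top;|z|\le\delta]/r_L\to\Sigma_1$. The set $\{g=0\}$ contributes $o(r_L)$ as in Section~\ref{app:local}, because $\E\,b_2(\zeta)=O(r_L)$ and $\E\,b_3(\zeta)=O(L^{-2})$. Integrating over $x$ gives
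\begin{equation}\label{eq:Sone}
\liminf_{L\to\infty}S_1(g_L)/r_L\ge\alpha\int\kappa g+2\cdot\one_{\{\alpha=2\}}\int\nabla u\cdot\Sigma_1\nabla u .
\end{equation}
If $g$ is positive in the interior of $\Omega$, then $S_1(g_L)/r_L$ converges to the right side, by \eqref{eq:apriori1} and dominated convergence.

\subsection{Conclusion}

By Lemma~\ref{lem:chain}, $D=S_n-S_N\le S_n$, so the uniform bound follows from \eqref{eq:apriori} and \eqref{eq:apriori1}. We have $\beta_N>\beta_n$ unless $n=m=1$. Hence \eqref{eq:apriori} gives $S_N(g_L)=o(r_L)$, except in regime (d) and in regime (c) with $n=m=1$. In those two cases $r_{N,L}=r_L$, and \eqref{eq:Slocal} applies to $S_N$. The theorem follows from \eqref{eq:Snonlocal}, \eqref{eq:Slocal} and \eqref{eq:Sone}. \qed

\section{Proof of Theorem \ref{thm:riskset}}

Let $\gamma_L$ be the supremum in the statement. We first show that
\begin{equation}\label{eq:dual}
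\gamma_L=\min_\mu\Bigl\{D(\mu_L)/r_L-\int V\,d\mu\Bigr\},
\end{equation}
where $\mu$ ranges over the probability measures on $\Omega$. The inequality $\le$ is immediate. For the converse, restrict $q$ to the convex class on which $\log\{q(y|x)/p(y|0)\}$ is bounded. The ratios $f(\cdot-\theta)/f$ are bounded above and below, uniformly on $L\Omega$. So this class contains the Bayes predictive density of every prior on $L\Omega$. The same bounds, with continuity of translation in $L^1$, show that $G(\cdot,q)$ is continuous for each $q$ in the class. The payoff $\int\{G(Lx,q)/r_L-V(x)\}\,\mu(dx)$ is then concave in $q$, and affine and continuous on the weakly compact convex set of measures $\mu$. The minimax theorem \citep{Fan53} gives \eqref{eq:dual}.

\emph{Upper bound.} Choose $g_0\in\mathcal P(\Omega)$ positive in the interior. For $g\in\mathcal P(\Omega)$, use $(1-\epsilon)g+\epsilon g_0$ in \eqref{eq:dual} and apply Theorem~\ref{thm:energy}. Since $\cH_\Omega$ is convex and $\cH_\Omega(g_0)<\infty$, letting $\epsilon\to0$ gives $\limsup\gamma_L\le\cH_\Omega(g)-\int Vg$.

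\emph{Lower bound.} By translation invariance, assume that $0$ is interior to $\Omega$. Let $\mu^L$ attain \eqref{eq:dual}. Take any sequence $L\to\infty$ along which $\mu^L\to\mu$ weakly and $D((\mu^L)_L)/r_L\to D_\infty$. The upper bound shows that $D_\infty<\infty$.

Fix $t>1$. Take a smooth probability density $\varphi$ supported in $\frac{t-1}2\Omega$. Take a smooth $\chi:\R^d\to[0,1]$ that is supported in $t\Omega$ and equals $1$ on $\frac{t+1}2\Omega$. Then $g^L=\mu^L*\varphi$ converges to $g=\mu*\varphi$ in $C^2$. Convexity and translation invariance give $D((g^L)_L)\le D((\mu^L)_L)$.

For fixed $\epsilon>0$, the function $h^L=\chi+(g-g^L)/\epsilon$ is eventually nonnegative and tends to $\chi$ in $C^2$. Since $g+\epsilon\chi=g^L+\epsilon h^L$, subadditivity of $D$ and the uniform bound of Theorem~\ref{thm:energy} give, for large $L$,
\[
D\bigl((g+\epsilon\chi)_L\bigr)\le D((\mu^L)_L)+C_t\,\epsilon\,r_L ,
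\]
with $C_t$ independent of $\epsilon$. Theorem~\ref{thm:energy} on $t\Omega$, with homogeneity, yields
\[
\cH_{t\Omega}(g+\epsilon\chi)\le D_\infty+C_t\epsilon .
\]
Normalize $g+\epsilon\chi$ and shrink it by the factor $t$. This gives an element of $\mathcal P(\Omega)$ and multiplies the energy by at most $t^{\min(\beta,2)}$. Let $t\downarrow1$ and $\epsilon\downarrow0$ with $C_t\epsilon\to0$. We obtain a sequence $g_j$ such that
\begin{equation}\label{eq:recover}
g_j\in\mathcal P(\Omega),\qquad g_j\to\mu\ \text{weakly},\qquad \limsup_j\cH_\Omega(g_j)\le D_\infty .
\end{equation}
Hence $\lim\gamma_L=D_\infty-\int V\,d\mu\ge\inf_g\{\cH_\Omega(g)-\int Vg\}$ along the sequence. Every sequence has a subsequence of this kind, so the limit formula follows. The last assertion of the theorem says exactly that this limit is nonnegative. \qed

\section{Proof of Corollaries \ref{cor:minimax}--\ref{cor:js}}

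\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Take $V=0$. The risk expansion is Theorem~\ref{thm:riskset}, and the minimizers in \eqref{eq:dual} are the rescaled least favorable priors. By \eqref{eq:recover}, each of their weak limit points is the weak limit of a minimizing sequence for $\cH_\Omega$. It remains to identify such limits and to show that $\Lambda>0$.

\emph{Regime (a).} For an interior point $x$, let $\delta_x(y)$ be the distance from $x$ to $\partial\Omega$ in the direction $y\in\Sph$. Then
\begin{equation}\label{eq:kappa}
\alpha\kappa(x)=\int_{\Sph}\nu(y)\,\delta_x(y)^{-\alpha}\,dy .
\end{equation}
The map $x\mapsto\delta_x(y)$ is concave. For $x\ne x'$, we have $\delta_x(y)\ne\delta_{x'}(y)$ for $y$ near the direction of $x'-x$. So $\kappa$ is strictly convex. A supporting half-space shows that $\kappa(x)\ge c\operatorname{dist}(x,\partial\Omega)^{-\alpha}$. Thus $\kappa$ has a unique minimizer, its minimum is positive, and minimizing sequences concentrate there.

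\emph{Regime (b).} The energy $\cJ_n$ is convex and translation invariant, and shrinking a density by the factor $t$ multiplies it by $t^\beta$. Shrinking slightly and mollifying therefore shows that $\Lambda$ is also its infimum over all probability densities on $\Omega$. With $u=\sqrt g$, \eqref{eq:Phi} gives
\[
\sum_iW_i\Phi(g(z_i),\bar g)\ge\min_{v\in\R}\sum_iW_i(u(z_i)-v)^2=\sum_{i<j}W_iw_j\,(u(z_i)-u(z_j))^2 .
\]
So $\cJ_n(g)\ge\frac12\iint(u(x)-u(y))^2a_n(y-x)\,dx\,dy$. The square roots of a minimizing sequence are thus bounded in $H^{\beta/2}(\R^d)$ and supported in $\Omega$, hence precompact in $L^2$. By Fatou's lemma, every limit is a minimizer. The same lower bound gives $\Lambda>0$.

If $g$ and $g'$ are minimizers, then $\cJ_n(g+g')=\cJ_n(g)+\cJ_n(g')$. By the equality case of the log-sum inequality, the vectors $(g(z_i))_i$ and $(g'(z_i))_i$ are linearly dependent for almost every $z$. Thus $g(x)g'(y)=g(y)g'(x)$ almost everywhere, and integrating over $y$ gives $g=g'$.

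\emph{Regimes (c) and (d).} We check that $\Sigma$ is positive definite. In (c) this follows from $a_n>0$ and, when $n=m=1$, from
\[
a_2(y)=\frac{2\nu(y)\nu(-y)}{\nu(y)+\nu(-y)}\le\tfrac12a_1(y).
\]
In (d), let $P_k=\Pi_k[T]=\varepsilon_1-\E[\varepsilon_1\mid\varepsilon_j-\varepsilon_1,\ j\le k]$. By orthogonality, $\Sigma$ is the covariance of $P_n-P_N$. Suppose $v^\top\Sigma v=0$. Then $v\cdot P_N=v\cdot P_n$ does not depend on $\varepsilon_N$. Being symmetric in the observations, it is constant. Its variance is $\frac12\E(v\cdot T)^2$, and $T$ has a density, so $v=0$.

The square roots of the densities in $\mathcal P(\Omega)$ lie in $H_0^1$ of the interior of $\Omega$. They include $|v|$ for every smooth normalized $v$ with compact support there. So $\Lambda$ is the principal Dirichlet eigenvalue of the stated operator, and the square roots of a minimizing sequence minimize its Rayleigh quotient. The potential $2\kappa$, when present, is nonnegative, and it is form bounded by Hardy's inequality on convex domains. The spectrum is discrete, and the principal eigenvalue is positive and simple. The square roots therefore converge in $L^2$ to the positive ground state.
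\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:cauchy} and \ref{cor:skew}]
On $[-1,1]$, \eqref{eq:kappa} reads $\alpha\kappa(x)=c_+(1-x)^{-\alpha}+c_-(1+x)^{-\alpha}$. Minimizing it gives Corollary~\ref{cor:skew}, and also the Cauchy constant $2/\pi$. For Cauchy noise $\nu(y)=1/(\pi y^2)$, and
\[
\Sigma_3=a_3(1)=\frac6{\pi^2}\int_\R\frac{dz}{1+z^2+(z-1)^2}=\frac{2\sqrt3}{\pi}.
\]
The principal Dirichlet eigenvalue of $-2\Sigma\,d^2/dx^2$ on $[-1,1]$ is $\pi^2\Sigma/2$. Corollary~\ref{cor:minimax} now gives all four cases.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:js}]
For even $\nu$, $\cJ_2(g)=\iint j(g(x),g(y))\,\nu(y-x)\,dx\,dy$, where $j(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}$. We verify the familiar comparison between the Jensen--Shannon and Hellinger divergences. By homogeneity, take $a=\exp(t)$ and $b=\exp(-t)$ with $t>0$. The ratio of the $t$-derivatives of $j(a,b)$ and $(\sqrt a-\sqrt b)^2$ is $t\coth t-\log\cosh t$. It has derivative $(\tanh t-t)/\sinh^2t<0$, and so decreases from $1$ to $\log2$. Hence $\log2\le j(a,b)/(\sqrt a-\sqrt b)^2<1$ for $a\ne b$. The lower bound for $\Lambda$ follows. Testing $\cJ_2$ on the squared ground state of the quadratic form gives the strict upper bound.
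\end{proof}

\section{Proof of Theorem \ref{thm:stein}}

Put $\sigma=d-\beta\in(0,d)$. In this section the scale is denoted by $\ell$, so that $\zeta=T/\ell$. We consider families of continuous functions $h_\ell$ such that, for some unit vectors $e_\ell$ and fixed constants,
\begin{equation}\label{eq:class}
h_\ell(0)=1,\qquad\|h_\ell\|_{C^2(|y|\le1/2)}\le C,\qquad c(1+|y|)^{-C}\le h_\ell(y)\le C\bigl(1+|y+e_\ell|^{-\sigma}\bigr).
\end{equation}
Write $h^\circ(y)=\{h(y)+h(-y)\}/2$. The families $\Psi(h_\ell)$ and $|1-h_\ell^\circ|$ are tame, with $\gamma=2$ and any $p\in(1,2]$ such that $p\sigma<d$.

\subsection{A pointwise expansion}

\begin{lemma}\label{lem:point}
Under \eqref{eq:class}, $\E\,\Psi(\Pi_n[h_\ell(\zeta)])\le C\ell^{-\beta}$ for $\ell\ge1$. Suppose also that $\ell\to\infty$ and that $h_\ell\to h$ locally uniformly outside one point of $\Sph$. If $\beta_k=\beta$, then
\[
\ell^\beta\,\E\,\Psi(\Pi_k[h_\ell(\zeta)])\to Q_k(h)<\infty,\qquad
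\ell^\beta\,\E\bigl(1-\Pi_k[h_\ell(\zeta)]\bigr)\to\int(1-h^\circ)\,a_k .
\]
If $\beta_k>\beta$, both left sides tend to zero.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Psi(\Pi_k[h_\ell(\zeta)])\le\Pi_k[\Psi(h_\ell(\zeta))]$. Since $T$ is symmetric, $h_\ell$ may be replaced by $h_\ell^\circ$ in the linear term. For $k=n$ the density of $T$ is at most $C(1+|t|)^{-d-\beta}$, and the uniform bound follows from tameness. If $\beta_k>\beta$, Lemma~\ref{lem:tail} bounds this density by $C(1+|t|)^{-d-\beta'}$ for some $\beta'\in(\beta,2)$. Both expectations are then $O(\ell^{-\beta'})$. If $\beta_k=\beta$ and $k\ge2$, the two limits follow from Lemmas~\ref{lem:post}(ii) and~\ref{lem:limit}.

Let $k=1$ and $\beta=\alpha$. The density of $\zeta$, multiplied by $\ell^\alpha$, is at most $C|y|^{-s}$ and tends to $a_1$. Tameness and Vitali's theorem give the linear limit. For the other limit, write $\Pi_1[h_\ell(\zeta)]=\tilde h(z)$, where $z=\varepsilon_1/\ell$, $z'=\varepsilon_1'/\ell$ and $\tilde h(y)=\E\,h_\ell(y-z')$. The density of $z'$ is at most $C\ell^{-\alpha}|z'|^{-s}$. With \eqref{eq:class}, this gives the following facts.
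\begin{itemize}
\item $\tilde h\to h$ almost everywhere, and $\tilde h(y)\ge c(1+|y|)^{-C}$.
\item $\tilde h$ is uniformly bounded on $|y|\ge2$, and bounded in $L^p(|y|\le2)$.
\item $|\tilde h(y)-1|\le C(|y|+\delta_\ell)$ for $|y|\le1/4$, where $\delta_\ell=\E\min(1,|z'|)$.
\end{itemize}
Since $\alpha<2$, we have $\delta_\ell^2=O(\ell^{-2\min(1,\alpha)}\log^2\ell)=o(\ell^{-\alpha})$. So for $\delta\le1/4$, the event $|z|\le\delta$ contributes at most $C\delta^{2-\alpha}+o(1)$ to $\ell^\alpha\E\,\Psi(\tilde h(z))$. On $|z|>\delta$, Vitali's theorem applies. Letting $\delta\to0$ gives the limit $Q_1(h)$.
\end{proof}

\subsection{The risk of the harmonic prior}

Given $L$ and $\theta$, let $\ell=(L^2+|\theta|^2)^{1/2}$, $\tau=L/\ell$ and $\xi=\theta/\ell$, so that $\tau^2+|\xi|^2=1$. Put
\[
h_\ell(y)=\rho_L(\theta+\ell y)/\rho_L(\theta)=(\tau^2+|\xi+y|^2)^{-\sigma/2}.
\]
These functions satisfy \eqref{eq:class} with constants independent of $L$ and $\theta$. For the upper bound, take a unit vector $e_\ell$ with $\xi=|\xi|e_\ell$ and use $|y+e_\ell|\le|y+\xi|+\tau$. Bayes' formula gives
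\[
G(\theta,\hat p^{\rho_L})=\E\log\Pi_N[h_\ell(\zeta)]-\E\log\Pi_n[h_\ell(\zeta)].
\]
Take any sequence of pairs $(L,\theta)$ along which $\ell\to\infty$ and $(\tau,\xi)$ converges, and let $h$ be the limit of $h_\ell$. Since $-\log t=(1-t)+\Psi(t)$, Lemma~\ref{lem:point} gives
\begin{equation}\label{eq:gain}
\ell^\beta G(\theta,\hat p^{\rho_L})\to\int(1-h^\circ)\,a+Q(h),
\end{equation}
where $a=a_1-a_2=\nu$ if $n=m=1$, and $a=a_n$ otherwise.

By isotropy, $a$ is a positive multiple of $|y|^{-d-\beta}$. So the integral in \eqref{eq:gain} is a positive multiple of $(-\Delta)^{\beta/2}h(0)$. We use the classical formula \citep{Lieb83,DKK17}
\begin{equation}\label{eq:bubble}
(-\Delta)^{\beta/2}(\tau^2+|x|^2)^{-(d-\beta)/2}=c_{d,\beta}\,\tau^\beta(\tau^2+|x|^2)^{-(d+\beta)/2},\qquad c_{d,\beta}>0,
\end{equation}
which also holds for $\tau=0$ and $x\ne0$. It shows that the integral is nonnegative, and that it is zero when $\tau\to0$.

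Next, $Q_n(h)>0$, since $h<1$ far from the origin. For $n=m=1$ we have $w_1=w_2=1/2$, and
\begin{equation}\label{eq:Q11}
Q(h)=\int\Bigl\{\Psi(h)-2\Psi\Bigl(\frac{1+h}2\Bigr)\Bigr\}\nu=\int\nu\log\frac{(1+h)^2}{4h}>0 .
\end{equation}
So every limit in \eqref{eq:gain} is positive and finite. In particular, $0<C_*<\infty$.

For fixed $L$ and $|\theta|\to\infty$, every limit point has $\tau=0$ and $|\xi|=1$. Thus $|\theta|^\beta G(\theta,\hat p^{\rho_L})\to C_*$. If there were $L_j\to\infty$ and $\theta_j$ with $G(\theta_j,\hat p^{\rho_{L_j}})\le0$, a subsequence would contradict \eqref{eq:gain}. So the gain is positive everywhere for large $L$. By Corollary~\ref{cor:minimax}, the minimax risk over $\R^d$ is $R_0$, and hence $\hat p^{\rho_L}$ is minimax.

\subsection{The upper bound}

For $R\ge2$, take the integrable prior
\[
\pi_R(\theta)=(1+|\theta|^2)^{-\sigma/2}(1+|\theta|^2/R^2)^{-d/2}.
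\]
Let $\ell=(1+|\theta|^2)^{1/2}$ and $h_\ell(y)=\pi_R(\theta+\ell y)/\pi_R(\theta)$. Then
\[
S_k(\pi_R)=\int\pi_R(\theta)I_k(\theta)\,d\theta,\qquad I_k(\theta)=\E\,\Psi(\Pi_k[h_\ell(\zeta)])\ge0 .
\]

For $|\theta|\le R$, condition \eqref{eq:class} holds uniformly, so $I_n\le C\ell^{-\beta}$. If $\ell\to\infty$ and $\ell/R\to0$, every limit point of $h_\ell$ has the form $|e+\cdot\,|^{-\sigma}$. Lemma~\ref{lem:point} then gives $\ell^\beta(I_n-I_N)\to C_*$. Since $\sigma+\beta=d$, the sets $|\theta|\le K$ and $R/K\le|\theta|\le R$ contribute $O(1)$ for each fixed $K$. It follows that
\[
\int_{|\theta|\le R}\pi_R\,(I_n-I_N)\le(C_*+o(1))\,|\Sph|\log R .
\]

For $|\theta|>R$, Jensen's inequality gives $\pi_R(\theta)I_n(\theta)\le\E\,\Phi(\pi_R(\theta),\pi_R(\theta+T))$, and
\[
\Phi\bigl(\pi_R(\theta),\pi_R(\theta+t)\bigr)\le
\begin{cases}
C\pi_R(\theta)\,|t|^2/|\theta|^2,&|t|\le|\theta|/2,\\
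C\pi_R(\theta)\log(2+|t|/|\theta|)+\pi_R(\theta+t),&|t|>|\theta|/2.
\end{cases}
\]
In the second case $|t|\ge\max(R/2,|\theta+t|/3)$. Since the density of $T$ is at most $C|t|^{-d-\beta}$,
\[
\int_{|\theta|>R}\pi_RI_n\le C\int\pi_R(y)(R+|y|)^{-\beta}\,dy\le C .
\]
Thus $S_n(\pi_R)<\infty$, and Lemma~\ref{lem:chain} yields
\begin{equation}\label{eq:hardy}
D(\pi_R)\le(C_*+o(1))\,|\Sph|\log R .
\end{equation}

Suppose that $G(\theta,q)\ge C'|\theta|^{-\beta}$ for all large $|\theta|$, with $C'>C_*$. Then $q$ has finite risk at some parameter, so $\log(q/\pU)$ is integrable under it. The likelihood ratios are bounded locally uniformly in $\theta$, so $G(\cdot,q)$ is locally bounded. Hence
\[
D(\pi_R)\ge\int G(\theta,q)\,\pi_R(\theta)\,d\theta\ge C'\,|\Sph|\log R-O(1),
\]
which contradicts \eqref{eq:hardy}.

\subsection{The explicit constants}

The formula for $n=m=1$ is \eqref{eq:Q11} with $h=|e+\cdot\,|^{\alpha-d}$. Let $n=1$ and $m\ge2$, with standard isotropic stable noise. Then $\nu$ is the kernel of $(-\Delta)^{\alpha/2}$. The linear part of $\Psi(h)$ has principal value zero by \eqref{eq:bubble}. Therefore
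\[
C_*=-(d-\alpha)\,\bigl[(-\Delta)^{\alpha/2}\log|\cdot|\bigr](e).
\]
For $0<p<d-\alpha$, the standard formula for powers \citep{DKK17} is
\[
(-\Delta)^{\alpha/2}|x|^{-p}=2^\alpha\,\frac{\Gamma((p+\alpha)/2)\,\Gamma((d-p)/2)}{\Gamma(p/2)\,\Gamma((d-p-\alpha)/2)}\,|x|^{-p-\alpha}.
\]
Divide by $p$ and let $p\downarrow0$ at $x=e$. Dominated convergence in the symmetrized integral gives \eqref{eq:closed}. \qed

\end{document}
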